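# Local Search in Cubic Correlation Clustering with Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many improving single-element moves local search can make in cubic correlation clustering on a complete graph with $n$ nodes, in the worst case over initial partitions. For independent centered Gaussian costs of fixed variances, this number is, with high probability, $2^{\Theta(n^{1/3})}$ if the number of clusters is bounded by a constant $K\ge 3$, and $2^{\Theta(\sqrt{n\log n})}$ if it is unrestricted. For linear objectives and three clusters, it is known to be polynomial. Our upper bounds hold for all independent costs with polynomially bounded densities and magnitudes. For such coefficients, we also treat cubic functions of Boolean variables. Here, the number of improving flips is $n^{O(\log n)}$ if all cubic monomials are perturbed. If the set of monomials is arbitrary but contains the linear ones, it is $2^{O(\sqrt n)}$, and this is tight for every pivot rule.

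## 1 Introduction

Let $S$ be a set of $n$ elements, and let every pair and every triple $t\subseteq S$ carry a cost $c_t\in\mathbb R$. The cubic set partition problem of Stein, Di Gregorio and Andres [17] asks for a partition $\Pi$ of $S$ that minimizes
$$\phi_c(\Pi)=\sum_{R\in\Pi}\ \sum_{t\in\binom R2\cup\binom R3}c_t .$$

**Definition 1.1.** A *move* takes one element out of its cluster and puts it into another cluster or into a new singleton. For a class $\mathcal Q$ of partitions, $L(\mathcal Q)$ is the largest length of a sequence of moves that stays in $\mathcal Q$ and strictly decreases $\phi_c$ at every step. We write $\mathcal P$ for the class of all partitions, $\mathcal P_K$ for those with at most $K$ clusters, and $\mathcal P_*$ for those with at most one cluster that is not a singleton.

Moves are the simplest compositions of the cut and join maps from which partial optimality conditions are derived in [17]. They are also the basic step of the heuristics that are used when such conditions leave the problem undecided. We ask how long these steps can continue to improve a solution.

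For linear objectives and a fixed number of clusters, a little noise in the costs rules out exponentially long runs. We show that this fails for cubic objectives, even if the costs are pure noise, and we determine the order of the exponent.

We write w.h.p. for "with probability $1-o(1)$ as $n\to\infty$". Costs are *smoothed* if they are independent and, for some constant $C$, their densities are at most $n^C$ and w.h.p. their absolute values are all at most $n^C$. They are *Gaussian on* $S'\subseteq S$ if the costs inside $S'$ are independent, with law $N(\mu_2,\sigma_2^2)$ for pairs and $N(\mu_3,\sigma_3^2)$ for triples. Here, $\mu_2,\mu_3$ and $\sigma_2,\sigma_3>0$ are constants.

**Theorem 1.2.** For smoothed costs and fixed $K\ge3$, w.h.p.
$$L(\mathcal P_*)\le n^{O(\log n)},\qquad L(\mathcal P_K)\le 2^{O(n^{1/3})},\qquad L(\mathcal P)\le 2^{O(\sqrt{n\log n})}.$$

**Theorem 1.3.**

(a) If the costs are Gaussian on $S$ with $\mu_2=\mu_3=0$, then w.h.p. $L(\mathcal P_3)\ge2^{\Omega(n^{1/3})}$.

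(b) If the costs are Gaussian on a set of $\Omega(n)$ elements, with any means, then w.h.p. $L(\mathcal P)\ge 2^{\Omega(\sqrt{n\log n})}$.

(c) For odd $n$, there are costs in $[-1,1]$ such that the following holds w.h.p. after independent $N(0,n^{-8})$ noise is added to every cost. From some partition into three clusters, exactly one move is improving at each of $2^{\Omega(n^{1/3})}$ consecutive steps.

In particular, $L(\mathcal P)=2^{\Theta(\sqrt{n\log n})}$ w.h.p. on the partition dataset of [17, Section 7.1], for all fixed parameters $\alpha\in[0,1]$ and $\beta\in(0,1)$.

The same methods apply to functions $f(x)=\sum_{t\in\mathcal T}c_t\prod_{p\in t}x_p$ on $\{0,1\}^S$, where $\mathcal T$ is a family of sets of size one, two or three. A *flip* changes one variable.

**Theorem 1.4.** Let the coefficients $c_t$, $t\in\mathcal T$, be smoothed.

(a) If $\mathcal T$ contains all triples, then w.h.p. every improving sequence of flips has length $n^{O(\log n)}$.

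(b) If $\mathcal T$ contains all singletons, then w.h.p. every such sequence has length $2^{O(\sqrt n)}$.

(c) There are instances of (b), with densities and coefficients bounded by a constant, for which the following holds w.h.p. From some initial point, exactly one flip is improving at each of $2^{\Omega(\sqrt n)}$ consecutive steps.

As is usual for this measure, the initial solution may depend on the costs. The lower bounds do not assert that a search is slow when started from singletons or from a random partition. Theorems 1.3(c) and 1.4(c) hold for every pivot rule, whereas Theorems 1.3(a) and (b) assert only that a long sequence exists.

## 2 Related Work

Higher-order correlation clustering goes back to Kim et al. [10]. Levinkov et al. [13] apply local search to it. Stein et al. [17] extend the partial optimality conditions of Lange et al. [11] to cubic objectives on complete graphs, and in [18] to general graphs. Two observations from [17] underlie our lower bounds. Joining elements turns costs of triples into costs of pairs (Proposition 6.1 there), and the cost of the triples cut by a bipartition is a sum over pairs (Proposition 5.2 there).

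Local search for max-cut takes exponential time in the worst case [16]; see [5, 7] for recent worst-case constructions for constraint problems. Its smoothed complexity is quasi-polynomial on all graphs, by Etscheid and Röglin [6], and polynomial on complete graphs, by Angel et al. [1]. Bibak et al. [3] prove a polynomial bound for three parts on complete graphs, and a quasi-polynomial bound for any fixed number of parts. Chen et al. [4] obtain $n^{O(\sqrt{\log n})}$ for Boolean constraints of arity two. We are not aware of earlier bounds of this kind for general objectives of degree three.

Closest to our lower bounds is the work of Michel and Scott [15]. On specially constructed graphs, they prove a superpolynomial smoothed lower bound for max-cut when up to three nodes move at once. Lemma 3.1 below is a version of their worst-case instance for single flips.

Bounding the probability of small improvements by a rank, and eliminating inactive variables, are ideas from [1, 6]. Our second moment computations follow the approach to number partitioning in [8, 19]. Lemma 4.2 is an analogue for partitions of a rank bound on the Boolean cube [2, 9]. The proof of Lemma 4.4 uses the simultaneous diagonalization known from tensor decomposition [12].

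## 3 Preliminaries

Logarithms are to base 2. For $y_u,y_v,y_w\in\{0,1\}$,
$$\mathbb 1[y_u=y_v=y_w]=1-y_u-y_v-y_w+y_uy_v+y_uy_w+y_vy_w. \tag{1}$$
Hence, the cost of a bipartition is a *quadratic* polynomial in its indicator vector. This is the form in which we use [17, Proposition 5.2].

Our first tool is a quadratic polynomial with a long, forced run.

**Lemma 3.1** (after [15]). For every $\ell\ge1$, there is a quadratic polynomial $G$ in $8\ell+1$ Boolean variables with $O(\ell)$ monomials, whose non-constant coefficients are at most $8^{\ell+2}$ in absolute value, and there is a sequence of at least $3^\ell$ flips with the following property. At every step, the flip that is made decreases $G$ by at least 2, and every other flip would increase $G$ by at least 2.

*Proof.* We use spins $z=2y-1$. Level 0 is a single spin, denoted both $z_{0,1}$ and $z_{0,8}$. Level $i\in\{1,\dots,\ell\}$ has spins $z_{i,1},\dots,z_{i,8}$. Put $I_{i-1}=z_{i,2}-z_{i,4}+z_{i,6}$ and $I_\ell=1$. With $(\omega_1,\dots,\omega_7)=(7,5,5,3,3,1,1)$, define
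$$-G=\sum_{i=0}^{\ell}8^{i+1}I_iz_{i,1}+\sum_{i=1}^{\ell}\Big(8^i\sum_{j=1}^7\omega_jz_{i,j}z_{i,j+1}+(z_{i,3}-z_{i,5}+z_{i,7})\,z_{i-1,8}\Big).$$
The bounds on the monomials follow by substituting $z=2y-1$.

Given the other spins, the coefficient of each spin in $-G$ is a nonzero integer. We call its sign the *preferred value* of the spin. A flip toward this value decreases $G$ by at least 2, and a flip away from it increases $G$ by at least 2. The preferred values are as follows.

- The spin $z_{i,1}$ prefers the sign of $I_i$.
- For $i\ge1$ and even $j$, the spin $z_{i,j}$ prefers $z_{i,j-1}$.
- For $j=3,5,7$, the spin $z_{i,j}$ prefers the common value of $z_{i,j-1}$ and $z_{i,j+1}$ if these agree. Otherwise, it prefers $z_{i-1,8}$, $-z_{i-1,8}$, $z_{i-1,8}$, respectively.

Suppose that all spins of levels $\le i$ equal $-b$, that $I_i$ has sign $b$, and that the higher levels are held fixed. We claim that exactly one flip is improving at each step until all these spins equal $b$, and that $z_{i,8}$ flips only in the last step.

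This is clear for $i=0$. For $i\ge1$, the rules force the spins of level $i$ to flip in the order $1,\dots,8$. The flips of spins 2, 4 and 6 change $I_{i-1}$ to $b$, $-b$ and $b$. Each of them starts a run of the lower levels. By induction, the next spin (3, 5 or 7) keeps its preferred value until this run has ended. No other preferred value in level $i$ changes meanwhile. This proves the claim.

The lengths of these runs satisfy $T_0=1$ and $T_i=3T_{i-1}+8$. We start with all spins equal to $-1$. ∎

Our second tool bounds the probability that a Gaussian process visits a small box.

**Lemma 3.2.** Let $(Z_H)_{H\in\mathcal H}$ be a finite, jointly Gaussian family of standard normal vectors in $\mathbb R^D$ whose $D$ coordinate processes are independent. Let $\rho(H,H')\le1$ bound the absolute correlation of $Z_H$ and $Z_{H'}$ in every coordinate. Let $Q$ be a box on which $|x|^2\le T$. Then, with $\rho=\rho(H,H')$ for independent uniform $H,H'\in\mathcal H$,
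$$\frac1{\Pr[\exists H\colon Z_H\in Q]}\le\frac{\Pr[\rho=1]\,(2\pi)^{D/2}e^{T/2}}{\operatorname{vol}Q}+\mathbb E\Big[\mathbb 1_{\rho<1}\,(1-\rho^2)^{-D/2}e^{\rho T}\Big]. \tag{2}$$

*Proof.* We have $p:=\Pr[Z_H\in Q]\ge(2\pi)^{-D/2}e^{-T/2}\operatorname{vol}Q$. For two standard normal variables with correlation $\tau\in(-1,1)$, the joint density divided by the product of the marginal densities is
$$(1-\tau^2)^{-1/2}\exp\frac{2\tau xy-\tau^2(x^2+y^2)}{2(1-\tau^2)}\le(1-\tau^2)^{-1/2}\exp\frac{|\tau|(x^2+y^2)}2 .$$
Thus, $\Pr[Z_H,Z_{H'}\in Q]$ is at most $p^2(1-\rho^2)^{-D/2}e^{\rho T}$ if $\rho<1$, and it is always at most $p$. The number $N$ of vectors in $Q$ satisfies $1/\Pr[N>0]\le\mathbb E[N^2]/(\mathbb EN)^2$, which gives (2). ∎

## 4 Upper Bounds

In this section, we prove Theorem 1.2 and Theorem 1.4(a) and (b).

### 4.1 Three or More Clusters

There are too many long sequences of moves for a union bound. We therefore record only the steps at which a sequence leaves the affine hull of its past. Such a step starts inside a known subspace, so there are few choices for it.

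**Proposition 4.1.** Let $X\subseteq\{0,1\}^m$ be the node set of a graph of maximum degree at most $D$. Suppose that every affine subspace of dimension less than $r$ contains at most $M$ points of $X$. Let $c\in\mathbb R^m$ have independent entries with densities at most $\kappa$. With probability at least $1-2^{-r}$, every path along which $\langle c,x\rangle$ strictly decreases has length at most
$$M\big(1+2\kappa MD\,|X|^{1/r}\|c\|_1\big).$$

*Proof.* Call $(x_0,\dots,x_r)\in X^{r+1}$ a *chain* if every $x_j$ with $j\ge1$ lies outside the affine hull of $x_0,\dots,x_{j-1}$ and has a neighbor inside this hull. There are at most $|X|(MD)^r$ chains.

For a fixed chain, the vectors $x_0-x_j$ form an integer matrix of rank $r$, so some $r\times r$ minor has absolute value at least 1. Condition on the costs outside the columns of this minor. It follows that the $r$ numbers $\langle c,x_0-x_j\rangle$ all lie in $[0,\varepsilon]$ with probability at most $(\kappa\varepsilon)^r$. Put $\varepsilon=|X|^{-1/r}/(2\kappa MD)$. With probability at least $1-2^{-r}$, this event occurs for no chain.

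Now consider $M$ consecutive steps of a decreasing path. They visit $M+1$ distinct points. Let $x_0$ be the first of these, and let $x_j$ be the first outside the affine hull of $x_0,\dots,x_{j-1}$. By the choice of $M$, this point exists for all $j\le r$, and we obtain a chain. Hence, the $M$ steps decrease the objective by more than $\varepsilon$. The total decrease along the path is at most $\|c\|_1$. ∎

We identify a partition with the 0/1-vector that indicates its joined pairs and triples. An affine subspace of dimension $r$ contains at most $2^r$ such vectors, since it projects injectively onto some $r$ coordinates. For a bounded number of clusters, it contains far fewer.

**Lemma 4.2.** For fixed $K\ge2$, an affine subspace of dimension less than $r$ contains at most $n^{O(1)}2^{O(\sqrt r)}$ members of $\mathcal P_K$.

*Proof.* Let $\mathcal F$ be the family of these members. The matrices $Y_\Pi=\sum_{R\in\Pi}\mathbb 1_R\mathbb 1_R^\top$, $\Pi\in\mathcal F$, span a linear space of dimension at most $r$.

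Order $S$ arbitrarily. At the loss of a factor $(n+1)^K$, we may assume that the least elements $p_1,\dots,p_k$ of the clusters are the same for all $\Pi\in\mathcal F$. Let $R_a$ denote the cluster of $p_a$. One of the clusters, say $R_1$, takes $N\ge|\mathcal F|^{1/K}$ distinct values. We keep one partition for each value. It suffices to show that $N\ge(2nK)^4$ implies $N\le2^{O(\sqrt r)}$.

Consider a subfamily of size $N'\ge\sqrt N$. For all but at most one of its members, $\mathbb 1_{R_1}$ differs from the coordinatewise majority of these vectors. Hence, there is an element $p$ such that each of the cases $p\in R_1$ and $p\notin R_1$ occurs at least $(N'-1)/n$ times.

Let $\mathcal G_a$ consist of the members with $p\in R_a$, and let $b\ne1$ maximize $|\mathcal G_b|$. Both $\mathcal G_1$ and $\mathcal G_b$ have at least $(N'-1)/(nK)\ge N^{1/4}$ members. The larger of the two, $\mathcal G_a$, has at least $N'/K$ members.

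The linear map $Y\mapsto Y(e_p-e_{p_a})$ vanishes on $\mathcal G_a$. On the other of the two families, it takes the pairwise distinct values $\pm(\mathbb 1_{R_1}-\mathbb 1_{R_b})$, with a fixed sign. These vectors have entries in $\{0,\pm1\}$, so they span a space of dimension at least $\frac14\log_3N$. Passing to $\mathcal G_a$ therefore lowers the dimension of the span by at least this amount.

This step can be taken at least $\frac12\log_KN$ times. Thus, $r\ge\frac18\log_3N\log_KN$. ∎

**Corollary 4.3.** The bounds on $L(\mathcal P_K)$ and $L(\mathcal P)$ in Theorem 1.2 hold, and so does Theorem 1.4(b).

*Proof.* We apply Proposition 4.1 with $D\le n^2$ and the parameters below. The factor $\kappa\|c\|_1$ is w.h.p. polynomial in $n$.

| Solutions | Their number | $r$ | $M$ |
|---|---|---|---|
| $\mathcal P_K$ | $\le K^n$ | $\lceil n^{2/3}\rceil$ | $2^{O(n^{1/3})}$, by Lemma 4.2 |
| $\mathcal P$ | $\le n^n$ | $\lceil\sqrt{n\log n}\rceil$ | $2^r$ |
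| $\{0,1\}^S$ | $2^n$ | $\lceil\sqrt n\rceil$ | $2^r$ |

In the last row, a point is identified with the vector of its monomials. This identification is injective because $\mathcal T$ contains the singletons. ∎

### 4.2 One Cluster

The factor $|X|^{1/r}$ above pays for the positions of the elements that do not move. For Boolean variables, these positions affect only terms of degree at most two in the variables that do move. We remove the factor by finding many combinations of flips in which such terms cancel and cubic terms remain.

**Lemma 4.4.** Let $X,Y\subset\mathbb R^n$ each be linearly independent, and let no vector of $X$ be parallel to a vector of $Y$. Then
$$\dim\big(\operatorname{span}\{xx^\top\}_{x\in X}\cap\operatorname{span}\{yy^\top\}_{y\in Y}\big)\le\tfrac12\dim\big(\operatorname{span}X\cap\operatorname{span}Y\big).$$

*Proof.* The left-hand side is the dimension of the space of solutions $(\alpha,\beta)$ of $\sum_x\alpha_xxx^\top=\sum_y\beta_yyy^\top$. Assume that it is positive. Take a solution $(\alpha^0,\beta^0)$ whose supports $X'$ and $Y'$ contain the supports of all solutions.

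Comparing column spaces gives $\operatorname{span}X'=\operatorname{span}Y'$. So $m:=|X'|=|Y'|$ is at most $\dim(\operatorname{span}X\cap\operatorname{span}Y)$. Write $y=\sum_{x\in X'}B_{xy}x$ for $y\in Y'$, with $B$ invertible. Every solution satisfies $\operatorname{diag}(\alpha)=B\operatorname{diag}(\beta)B^\top$, and therefore
$$\operatorname{diag}(\alpha/\alpha^0)\,B=B\operatorname{diag}(\beta/\beta^0).$$
Thus, $\alpha_x/\alpha^0_x=\beta_y/\beta^0_y$ whenever $B_{xy}\neq0$. The dimension of the solution space is hence at most the number of components of the bipartite graph of nonzero entries of $B$. In this graph, every $x$ has a neighbor, and every $y$ has at least two. So there are at most $m/2$ components. ∎

**Proposition 4.5.** Theorem 1.4(a) holds, and so does the bound on $L(\mathcal P_*)$ in Theorem 1.2.

*Proof.* Choose $L_0=2^m$ with $2n^2\le L_0<4n^2$. Consider $L_0$ consecutive flips that visit no point twice. The *context* of a flip of $u$ at the point $x$ is the vector $\bar x$ obtained from $x$ by setting coordinate $u$ to 1. Different flips of $u$ have different contexts, and these are not parallel.

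Firstly, we select an interval of flips. For an interval $W$, let $a_u(W)$ be the rank of the contexts $\bar x$ of the flips of $u$ in $W$, and let $b_u(W)$ be the rank of the family of matrices $\bar x\bar x^\top$. If $W$ has halves $W_1$ and $W_2$, we choose a basis among the contexts of each half. Lemma 4.4 gives
$$b_u(W)-a_u(W)\ge\tfrac12\big(a_u(W_1)+a_u(W_2)-a_u(W)\big).$$
Sum over all $u$ and all dyadic intervals of length at least 2. The right-hand side telescopes to at least $(L_0-n^2)/2\ge L_0/4$. The lengths of these intervals add up to $mL_0$. Hence, some interval $W$, of length $L$, satisfies
$$\sum_u\big(b_u(W)-a_u(W)\big)\ge\frac L{4m}. \tag{3}$$

Secondly, we eliminate the inactive variables. Let $I$ be the set of variables flipped in $W$. The *pattern* of $W$ consists of the sequence of flipped variables and the initial values on $I$. There are at most $(2n)^L$ patterns of length $L$.

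The $L$ changes of $f$ form a vector $A\theta+Bc$, where $c$ lists the coefficients of the triples inside $I$. The row of a flip of $u$ has the entries $\pm\bar x_p$ in the columns $(u,p)$, $p\in I$, of $A$. It has the entries $\pm\bar x_p\bar x_q$ in the columns $\{u,p,q\}\subseteq I$ of $B$. The sign is the direction of the flip, and all other entries are zero. The matrices depend only on the pattern. The vector $\theta$ absorbs all other coefficients and the values outside $I$.

Let $E_u$ be the space of vectors $\lambda^\top B$ such that $\lambda$ is supported on the flips of $u$ and $\lambda^\top A=0$. Coordinates outside $I$ are constant in $W$, and $\bar x_u=1$, so they do not affect $a_u(W)$ or $b_u(W)$. Thus, $\dim E_u=b_u(W)-a_u(W)$.

Order the triples. The nonzero vectors of $E_u$ have $\dim E_u$ distinct leading positions, and each of these triples contains $u$. With (3), it follows that
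$$r:=\operatorname{rank}[A\ B]-\operatorname{rank}A\ \ge\ \dim\sum_uE_u\ \ge\ \frac13\sum_u\dim E_u\ \ge\ \frac L{12m}. \tag{4}$$

Thirdly, we show that, for a fixed pattern and densities at most $\kappa$,
$$\Pr\big[\exists\theta\colon A\theta+Bc\in[-\varepsilon,0]^L\big]\le(2L)^L(\kappa\varepsilon)^r. \tag{5}$$
Keep $a=\operatorname{rank}A$ columns of $A$ and $r$ columns of $B$ that together are independent. Condition on the remaining entries of $c$. Keep $a+r$ rows that give a nonsingular matrix $M$.

The event in (5) confines the $r$ free costs to a translate of the image of a cube of side $\varepsilon$ under the last $r$ rows of $M^{-1}$. The volume of this zonotope is $\varepsilon^r$ times the sum of the absolute $r\times r$ minors of these rows. There are at most $2^L$ such minors. By Jacobi's identity, each is an $a\times a$ minor of $M$ divided by $\pm\det M$, so its absolute value is at most $L^L$. This proves (5).

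Finally, put $\varepsilon=n^{-60m}/\kappa$. Summed over all patterns that satisfy (4) and $L\le L_0$, the probabilities (5) are at most $\sum_{L\ge1}(16n^3\cdot n^{-5})^L=o(1)$. So w.h.p., any $L_0$ consecutive improving flips decrease $f$ by more than $\varepsilon=n^{-O(\log n)}$. The range of $f$ is w.h.p. polynomial, and Theorem 1.4(a) follows.

In $\mathcal P_*$, a move between two partitions that each have a cluster of size at least three is a flip of the indicator vector of this cluster. There are only $O(n^2)$ other partitions in $\mathcal P_*$, and each is visited at most once. This gives the bound on $L(\mathcal P_*)$. ∎

## 5 Subproblems of Gaussian Instances

Next, we examine what remains of an instance when a set $H$ of elements is kept joined. For $u,v\notin H$, define
$$F_u(H)=\sum_{w\in H}c_{uw}+\sum_{ww'\in\binom H2}c_{uww'},\qquad J_{uv}(H)=\sum_{w\in H}c_{uvw}.$$
Adding a set $Y$ to the cluster $H$ incurs the costs inside $Y$, together with
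$$\sum_{u\in Y}F_u(H)+\sum_{uv\in\binom Y2}J_{uv}(H). \tag{6}$$
We show that the choice of $H$ can give the coefficients in (6) prescribed values, up to an exponentially small error. The first proposition does this for many coefficients at once.

**Proposition 5.1.** Let $U$ and $W$ be disjoint sets with $2\le s=|U|\le n^{1/3}$ and $n/4\le|W|\le n$. For $u,v\in U$ and $w,w'\in W$, let $c_{uvw}$, $c_{uww'}$ and $c_{uw}$ be independent centered Gaussians, with one constant positive variance for each of the three types. Fix targets with $|J^*_{uv}|\le\sqrt n$ and $|F^*_u|\le n$. With probability $1-o(1)$, uniformly in the targets, there is a non-empty $H\subsetneq W$ such that, for all distinct $u,v\in U$,
$$|J_{uv}(H)-J^*_{uv}|\le\eta\quad\text{and}\quad|F_u(H)-F^*_u|\le\eta,\qquad\text{where }\eta=2^{-n/(100s^2)} .$$

*Proof.* Put $h=\lfloor n/16\rfloor$ and $d=\binom s2$. Choose $2h$ distinct elements $w_i^\pm\in W$, $1\le i\le h$. Let $W_0$ be the rest of $W$, so that $|W_0|\ge n/8$. We look for $H$ among the sets
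$$H_\epsilon=H_0\cup\{w_i^{\epsilon_i}:1\le i\le h\},\qquad \epsilon\in\{\pm1\}^h,$$
for a suitable $H_0\subseteq W_0$. Let $\xi_w=(c_{uvw})_{uv}\in\mathbb R^d$, and let $a^2$ be the variance of its entries. Then
$$J(H_\epsilon)-J^*=r+\tfrac12\sum_i\epsilon_i(\xi_{w_i^+}-\xi_{w_i^-}),\qquad r=J(H_0)+\tfrac12\sum_i(\xi_{w_i^+}+\xi_{w_i^-})-J^* .$$
The differences $\xi_{w_i^+}-\xi_{w_i^-}$ are independent of the sums $\xi_{w_i^+}+\xi_{w_i^-}$.

Firstly, we choose $H_0$ so that $r$ is short. For $H_0=\emptyset$, we have $\mathbb E|r|=O(\sqrt{dn})=O(n^{5/6})$. As long as $|r|>2ad$, inspect a new element $w\in W_0$, and add it to $H_0$ if $\langle\xi_w,r\rangle<0$. The new residual $r'$ satisfies
$$\mathbb E\big[|r'|^2\,\big|\,r\big]=|r|^2-\sqrt{2/\pi}\,a|r|+a^2d/2\le(|r|-a/4)^2 .$$
Each inspection thus decreases $|r|$ by at least $a/4$ in expectation. The expected number of inspections is therefore $O(n^{5/6})$. By Markov's inequality, w.h.p. we reach $|r|\le2ad$ before $W_0$ is exhausted. We condition on the sums and on the inspected vectors, which fixes $H_0$ and $r$.

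Secondly, we expand
$$F_u(H_\epsilon)=\alpha_u+\sum_i\beta_{ui}\epsilon_i+\sum_{i<j}\gamma_{uij}\epsilon_i\epsilon_j .$$
These coefficients are centered, jointly Gaussian, and independent of all $\xi_w$. Exchanging $w_i^+$ and $w_i^-$ preserves their law and negates exactly those that involve $i$. Hence, they are uncorrelated, and thus independent. By symmetry, the $\beta_{ui}$ have a common variance. The $\gamma_{uij}$ have a common variance as well, which is a positive constant. Since $\operatorname{Var}F_u(H_\epsilon)=O(n^2)$, w.h.p. $\sum_u\alpha_u^2\le sn^2\log n$. We condition also on the $\alpha_u$.

Thirdly, we apply Lemma 3.2 to the remaining random parts, in $D=d+s\le s^2$ coordinates. Their standard deviations are $\Theta(\sqrt n)$ for $J$ and $\Theta(n)$ for $F$. After normalization, the target box satisfies
$$T=O(d^2/n+s\log n)=o(\sqrt h),\qquad\operatorname{vol}Q\ge\big(\Omega(\eta/n)\big)^D\ge2^{-n/100-o(n)} .$$
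Let $q=\langle\epsilon,\epsilon'\rangle/h$. In each coordinate, the correlation between $\epsilon$ and $\epsilon'$ is a convex combination of $q$ and $(hq^2-1)/(h-1)$. We may therefore take $\rho=\max\{|q|,1/(h-1)\}$. We bound the right-hand side of (2) in three parts.

- Since $\Pr[\rho=1]=2^{1-h}$, the first term is $o(1)$.
- The case $\frac12<\rho<1$ has probability at most $2e^{-h/8}$, and there $1-\rho^2\ge1/h$. It contributes at most $2e^{-h/8}h^{D/2}e^T=o(1)$.
- For $\rho\le\frac12$, the integrand is at most $e^{D\rho^2+T\rho}\le e^{\delta(1+hq^2)}$, where $\delta=D/h+T/\sqrt h=o(1)$. The even moments of $\sqrt h\,q$ are at most those of a standard normal variable. So this case contributes at most $e^\delta(1-2\delta)^{-1/2}=1+o(1)$.

Hence, some $H_\epsilon$ meets the targets with probability $1-o(1)$. ∎

The second proposition prescribes only three coefficients. It allows nonzero means, and it gains $\Omega(\log g)$ bits of precision for each element of $H$.

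**Proposition 5.2.** For Gaussian costs with any fixed means and variances, there is a constant $C$ such that the following holds for all large $h$ and all $g\ge Ch$. Take two elements $u,v$ and $h$ disjoint groups of $g$ further elements. Put $\bar F=\mu_2h+\mu_3\binom h2$. Fix targets $F_u^*,F_v^*\in[\bar F-1,\bar F+1]$ and $J^*\in[-h,h]$. With probability at least $\frac12$, there is a set $H$ with one element from each group such that $F_u(H)$, $F_v(H)$ and $J_{uv}(H)$ are within $g^{-h/4}$ of their targets.

*Proof.* The three processes are independent. The first two have mean $\bar F$ and standard deviation $\Theta(h)$. The third has mean $\mu_3h$ and standard deviation $\Theta(\sqrt h)$. After normalization, Lemma 3.2 applies with $D=3$ and $T=C_1h$, for a constant $C_1$.

If $H$ and $H'$ share $j$ elements, their correlations lie in $[0,j/h]$, so we take $\rho=j/h$. The first term of (2) is at most $g^{-h}g^{3h/4}e^{O(h)}=o(1)$.

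For $j<h$, we have $(1-\rho^2)^{-1}\le h/(h-j)\le j+1\le2^j$. Moreover, $j$ is binomial with parameters $h$ and $1/g$. For $C=9e^{C_1}$, the second term of (2) is therefore at most
$$\mathbb E\big[(3e^{C_1})^j\big]\le(1+3e^{C_1}/g)^h\le e^{1/3}.$$
The sum of both terms is less than 2 for large $h$. ∎

## 6 Lower Bounds

We now combine these subproblems with worst-case instances.

### 6.1 Three Clusters

A few elements move between two clusters, while the third cluster holds the unused elements. By (1), the cubic terms among the moving elements disappear. This is why the argument of Section 4.2 does not carry over.

*Proof of Theorem 1.3(a).* Put $\ell=\lfloor n^{1/3}/30\rfloor$, $s=8\ell+1$ and $\lambda=8^{-\ell-2}$. Fix a set $U$ of $s$ elements, and let $W=S\setminus U$. For $H\subseteq W$ and $y=\mathbb 1_Y\in\{0,1\}^U$, let $\Pi_y$ consist of the non-empty sets among
$$H\cup Y,\qquad U\setminus Y,\qquad W\setminus H .$$
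For non-empty $H$, flipping $y_u$ is a move within $\mathcal P_3$. By (6), up to a constant that does not depend on $y$,
$$\phi_c(\Pi_y)=q_0(y)+\sum_uF_u(H)y_u+\sum_{uv}J_{uv}(H)y_uy_v , \tag{7}$$
where $q_0(y)$ is the cost of the bipartition $\{Y,U\setminus Y\}$ of $U$.

By (1), $q_0$ is quadratic. W.h.p. all costs inside $U$ are at most $\log n$ in absolute value. Then the quadratic coefficients of $q_0$ are $O(s\log n)$, and its linear coefficients are $O(s^2\log n)$.

Condition on the costs inside $U$. Apply Proposition 5.1 with the coefficients of $\lambda G-q_0$ as targets, where $G$ is the polynomial of Lemma 3.1. W.h.p. we obtain a set $H$ for which every non-constant coefficient of (7) is within $\eta$ of that of $\lambda G$.

The changes of (7) and of $\lambda G$ under a flip then differ by at most $s\eta$. For large $n$, we have $n/(100s^2)\ge0.14\,n^{1/3}$ and $3\ell\le0.1\,n^{1/3}$, so $s\eta<\lambda$. Along the sequence of Lemma 3.1, the prescribed flip is therefore improving, and no other flip is. This sequence has at least $3^\ell$ steps. ∎

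To obtain a bound for every pivot rule, we hold the remaining elements in place by tying them together in pairs.

*Proof of Theorem 1.3(c).* Choose $U$ as above. As $n$ and $s$ are odd, we can split $S\setminus U$ into pairs, called *bonds*. Distinguish two bonds $A$ and $B$. Give every bond the cost $-1$. Give the cost $-1/n$ to every pair with one element in $U$ and one in $A\cup B$. All other costs are 0 before the noise is added.

Let $W$ be the set of the other bonds. For $H\subseteq W$ and $y=\mathbb 1_Y$, let $\Pi_y$ have the clusters $A\cup Y\cup\bigcup H$ and $B\cup(U\setminus Y)$, and a third cluster with the remaining elements.

W.h.p. every noise term is at most $n^{-4}\log n$ in absolute value. Then the noise alters the effect of any move by less than $1/n$. Without noise, moving an element of a bond increases the cost by at least $1-s/n$. Moving an element of $U$ anywhere but to the cluster of $A$ or of $B$ increases it by $2/n$. So the only moves that can improve $\Pi_y$ are flips of $y$.

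The unperturbed cost of $\Pi_y$ does not depend on $y$. Its noise, multiplied by $n^4$, has the form (7), with bonds in the role of the elements of $W$. Here, $q_0$ collects the terms inside $U\cup A\cup B$. It is quadratic by (1), with the same bounds on its coefficients as before.

For bonds $w,w'\in W$, the effective costs $c_{uvw}$, $c_{uww'}$ and $c_{uw}$ are sums of 2, 4 and 7 standard normal variables. The last sum comprises two pairs, the triple $\{u\}\cup w$, and four triples with an element of $A$. No variable occurs in two of these sums. Proposition 5.1 therefore applies, and the last two paragraphs of the previous proof show that exactly one flip is improving at each of $3^\ell$ steps. ∎

### 6.2 An Unrestricted Number of Clusters

With many clusters, we can arrange that no cluster ever contains three moving elements. Each cluster then needs only three prescribed coefficients.

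*Proof of Theorem 1.3(b).* Elements outside the Gaussian set remain singletons, so we may assume that this set is $S$. For a small constant $\delta>0$, put
$$h=\Big\lfloor\delta\sqrt{n/\log n}\Big\rfloor,\qquad\ell=\Big\lfloor\frac{h\log n}{20}\Big\rfloor,\qquad\lambda=2^{-\ell-3},\qquad e_i=2^{i+2}-3 .$$
Note that $e_0=1$ and $e_i=2e_{i-1}+3$.

Fix elements $u_0,\dots,u_{\ell+1}$, and condition on the costs among them. W.h.p. these are at most $h-1$ in absolute value. We construct disjoint sets $H_{i,j}$ of $h$ further elements, for $0\le i\le\ell$ and $j\in\{0,1\}$, such that the following equations hold up to an error of $2^{-2\ell}$:
$$\begin{aligned}F_{u_i}(H_{i,j})&=\bar F,& c_{u_iu_{i+1}}+J_{u_iu_{i+1}}(H_{i,j})&=\lambda e_i,\\ F_{u_{i+1}}(H_{i,0})&=\bar F+\lambda(e_i+2),& F_{u_{i+1}}(H_{i,1})&=\bar F+\lambda .\end{aligned} \tag{8}$$

Split the other elements into four classes of size at least $n/5$. We choose the sets one after another, taking $H_{i,j}$ from the class indexed by $(i\bmod2,\,j)$. Two sets from the same class concern disjoint pairs $\{u_i,u_{i+1}\}$. Hence, the random costs examined for a set have not been examined before.

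All sets together use at most $n/10$ elements, so each class always has at least $n/10$ unused elements. From these, form $\lceil\log n\rceil$ disjoint batches, each with $h$ groups of size $g=\lfloor n/(10h\lceil\log n\rceil)\rfloor$. If $\delta$ is small and $n$ is large, then $g\ge Ch$ and $g\ge n^{0.4}$. The latter gives $g^{-h/4}\le2^{-2\ell}$.

By Proposition 5.2, the batches independently contain a suitable set with probability at least $\frac12$ each. They all fail with probability at most $1/n$. As $\ell=o(n)$, w.h.p. all sets are found.

Each $H_{i,j}$ is now the core of its own cluster, and unused elements are singletons. Initially, $u_i$ is with $H_{i,0}$ for $i\le\ell$, and $u_{\ell+1}$ is with $H_{\ell,0}$.

We define a sequence $\mathrm{Run}(i)$. It starts when $u_i$ and $u_{i+1}$ are both with some $H_{i,j}$ and every $u_k$ with $k<i$ is with $H_{k,0}$. Its only net effect is to transfer $u_i$ to $H_{i,1-j}$. The sequence $\mathrm{Run}(0)$ is this single move. For $i\ge1$, the sequence $\mathrm{Run}(i)$ is as follows.

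1. Move $u_i$ to $H_{i-1,0}$, and execute $\mathrm{Run}(i-1)$.
2. Move $u_i$ to $H_{i-1,1}$, and execute $\mathrm{Run}(i-1)$.
3. Move $u_i$ to $H_{i,1-j}$.

Only $u_i$ and $u_{i+1}$ ever visit $H_{i,j}$, so (8) determines all changes of the objective. If (8) were exact, the move of $\mathrm{Run}(0)$ would change it by $-\lambda e_0=-\lambda$. The three moves of $u_i$ would change it by
$$\lambda(-e_i+2e_{i-1}+2),\qquad\lambda\big(-(e_{i-1}+2)+1+e_{i-1}\big),\qquad-\lambda ,$$
each of which equals $-\lambda$. The error per move is at most $4\cdot2^{-2\ell}<\lambda$. So $\mathrm{Run}(\ell)$ is improving, and its length is at least $2^\ell=2^{\Omega(\sqrt{n\log n})}$. ∎

### 6.3 Sparse Boolean Functions

Here, we use the following theorem of Lueker [14]. There is a constant $C$ such that, if $\varepsilon\in(0,\frac12)$ and $h\ge C\log(1/\varepsilon)$, then $h$ independent uniform samples from $[-1,1]$ have the following property with probability at least $1-\varepsilon$: every number in $[-\frac12,\frac12]$ is within $\varepsilon$ of one of their subset sums.

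*Proof of Theorem 1.4(c).* Take $G$ from Lemma 3.1. Put $\sigma=\frac14$, $\varepsilon=2^{-4\ell}$ and $h=\lceil 4C\ell\rceil$. Let $\mathcal M$ consist of all linear monomials in the variables $y_u$ of $G$ and of the quadratic monomials of $G$. Give each $y_u$ a coefficient that is uniform on $[-\sigma/4,\sigma/4]$.

For every monomial $y_t\in\mathcal M$, introduce $h$ pairs $(w,w')$ of new variables. For each pair, include the monomial $w\,y_t$ with a coefficient that is uniform on $[-\sigma,\sigma]$. Include also the terms $w+w'-2ww'$, with uniform noise from $[-\sigma,\sigma]$ added to each of their three coefficients. All random choices are independent.

This uses $O(\ell^2)$ variables, so we can take $\ell=\Theta(\sqrt n)$. Any remaining variables occur only linearly, with coefficients uniform on $[1,2]$, and start at 0.

If $w=w'$, flipping either variable increases $f$ by at least $1-3\sigma>0$. By choosing which pairs start at 1, we can thus add any subset sum of the corresponding $h$ coefficients to the coefficient of $y_t$.

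Apply Lueker's theorem to each of the $O(\ell)$ monomials in $\mathcal M$. W.h.p. we can bring all their coefficients within $\sigma\varepsilon$ of those of $\sigma8^{-\ell-3}G$, since the required sums lie in $[-\sigma/2,\sigma/2]$. For large $\ell$, we have $(8\ell+1)\varepsilon<8^{-\ell-3}$. Hence, at each step of the sequence of Lemma 3.1, the prescribed flip is the only improving one. ∎

## 7 Conclusion

For centered Gaussian costs, we have determined the length of the longest improving sequence in cubic correlation clustering up to a constant factor in the exponent, both for any fixed bound $K\ge3$ on the number of clusters and without a bound. No smoothed instance has a larger order of exponent. The long sequences arise because the elements that stay in place can set the pairwise costs of those that move, with exponential precision. For Boolean cubic functions with all triples perturbed, the cubic terms among the moving variables prevent such sequences. For sparse functions, they need not.

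Three questions remain open. Can the bound $n^{O(\log n)}$ be made polynomial? Does it extend to degrees above three? Do the lower bounds persist for initial partitions that are chosen independently of the noise?
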